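\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\dbR}{\mathbb R}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{The Minimax Wiener Sequential Testing Problem\\ for Composite Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a one-dimensional diffusion whose drift is an unknown adapted process lying either below $\mu_0$ or above $\mu_1$, where $\mu_0<\mu_1$ are given functions of the state. Under either hypothesis, the risk of a sequential test is its error probability plus $c$ times its expected duration. Under two monotonicity conditions on the coefficients, implied by the assumptions of Ernst and Mei, we prove that the drifts $\mu_0$ and $\mu_1$ are least favorable. A Bayes test for these two drifts, randomized by at most one coin toss at time zero, is exactly minimax. This yields an exactly minimax sequential test of $|m|\le r_0$ against $|m|\ge r_1$ for a Gaussian mean $m\in\dbR^n$ with identity covariance, for every $n$ and $c$, in continuous and in discrete time. For $r_0=0$ and continuous time, observing beats guessing if and only if $c<\gamma_nr_1^2$, where $\gamma_n\sim\nu/\sqrt{32n}$ and $\nu\approx1.307$ is a constant of B.~Davis. For testing $\theta\le\theta_0$ against $\theta\ge\theta_1$ in the Ornstein--Uhlenbeck model with drift $\theta y$, the boundary values are least favorable for all $c$ if and only if $\theta_0+\theta_1\le0$.
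\end{abstract}

\noindent{\bf Keywords}: Wiener sequential testing, composite hypotheses, minimax test, least favorable distribution, optimal stopping, coupling.

\smallskip
\noindent{\bf MSC 2020 Codes}: Primary: 62L10, 60G40. Secondary: 62C20, 60J60.

\section{Introduction}\label{sec1}

Suppose that we observe, in real time, a one-dimensional process
\begin{equation}\label{model}
dX_t=b_t\,dt+\sigma(X_t)\,dB_t,
\end{equation}
where $B$ is a Brownian motion, $\sigma$ is known and the drift $b$ is not. Given two functions $\mu_0<\mu_1$, we wish to decide between
\begin{equation}\label{hyp}
H_0:\ b_t\le\mu_0(X_t)\text{ for all }t\qquad\text{and}\qquad H_1:\ b_t\ge\mu_1(X_t)\text{ for all }t.
\end{equation}
A wrong decision costs $1$ and a unit of time costs $c$. A test is \emph{minimax} if it minimizes the largest expected cost over $H_0\cup H_1$.

If the inequalities in \eqref{hyp} are replaced by equalities, this is the Wiener sequential testing problem. Its Bayesian solution is classical when the signal-to-noise ratio $\rho=(\mu_1-\mu_0)/\sigma$ is constant (\cite{PS,Sh}). Non-constant $\rho$ was studied by Gapeev and Shiryaev (\cite{GS}), Johnson and Peskir (\cite{JP}) and, more recently, in \cite{EP,Liang}. Ernst and Mei (\cite{EM}) removed the dependence on the prior by constructing a least favorable distribution on the two drifts. In all of these papers the true drift must be exactly $\mu_0$ or exactly $\mu_1$.

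Exact results for composite hypotheses are much scarcer. For a fixed sample size they rest on monotone likelihood ratios, invariance, or the theory of Huber and Strassen (\cite{Huber,HS}). Sequential minimax results for a Brownian motion with constant scalar drift go back to Dvoretzky, Kiefer and Wolfowitz (\cite{DKW}) and DeGroot (\cite{DeG}). For Markov observations in discrete time, Fau\ss, Zoubir and Poor (\cite{FZP}) give sufficient conditions for minimaxity, in which the least favorable distributions are implicit and depend on the data. For two-sided and multivariate Gaussian alternatives, the classical procedures are the weight function tests of Wald (\cite{Wald}) and the sequential $\chi^2$-test (\cite{JB}). A Bayesian version of the two-sided problem is solved in \cite{JPPZ}. We know of no earlier exactly minimax test for these alternatives.

This paper asks whether the test of Ernst and Mei remains minimax for the hypotheses \eqref{hyp}. There are two obstacles. First, a drift further from the null may lengthen a test, by postponing a wrong acceptance. Second, when $\rho$ is not constant, such a drift may steer $X$ into a region where information arrives slowly. We show that the first effect is always paid for by the smaller error probability, provided the second is controlled. The second is governed by $\rho$ and by
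\begin{equation}\label{Q}
Q=\tfrac12\sigma^2F''+\tfrac12(\mu_0+\mu_1)F',\qquad\text{where }F'=(\mu_1-\mu_0)/\sigma^2.
\end{equation}
Our main result, Theorem \ref{main}, needs some regularity of the model and the following two conditions, where monotonicity is always meant in the weak sense:
\begin{center}
$Q^+$ or $\rho$ is decreasing,\qquad and\qquad $Q^-$ or $\rho$ is increasing.
\end{center}
It states that every Bayes test $\delta_\varphi$ of $\mu_0$ against $\mu_1$ (defined in Section \ref{sec2}) has its largest risks over $H_0$ and $H_1$ at $\mu_0$ and $\mu_1$. It then produces an exactly minimax test for \eqref{hyp}. The conditions hold under either assumption of \cite{EM}, and also whenever $Q$ is decreasing.

The case of constant $Q$ contains Wald's two-sided problem and the sequential $\chi^2$ problem. We obtain exactly minimax tests for both (Theorem \ref{gauss}). For a simple null and continuous observation, we also find the cost above which observing is useless, with its sharp constant in high dimension (Theorem \ref{boundary}). Some condition on the coefficients is needed, and for the Ornstein--Uhlenbeck family ours is necessary and sufficient (Theorem \ref{ou}). Throughout, no risk is charged for drifts outside $H_0\cup H_1$, so we do not treat the Kiefer--Weiss problem. As in \cite{EM}, the stopping boundaries come from an optimal stopping problem and are not in closed form.

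Section \ref{sec2} formulates the problems. Section \ref{sec3} states a monotonicity theorem for the Bayes test, which is proved in the Appendix. Section \ref{sec4} solves the minimax problem and gives examples. Section \ref{sec5} treats the Gaussian mean.

\section{Formulation of the problems}\label{sec2}

1. Let $\cX\subset\dbR$ be an interval, which may contain its end points, and let $c>0$. The following assumption is in force throughout.

\begin{assumption}\label{a0}
{\rm(1)} The functions $\mu_0,\mu_1$ are locally Lipschitz on $\cX$. The function $\sigma$ is locally $\frac12$-H\"older on $\cX$, and is positive and locally Lipschitz in the interior. Moreover, $\mu_1-\mu_0=\sigma^2F'$ for some $F\in C^2(\cX)$ with $F'>0$.

{\rm(2)} For $i=0,1$ and $x\in\cX$, the equation
\begin{equation}\label{sde}
dX_t=\mu_i(X_t)\,dt+\sigma(X_t)\,d\beta_t,\qquad X_0=x,
\end{equation}
with $\beta$ a Brownian motion, has a solution that stays in $\cX$ for all time and spends zero time at the end points.
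\end{assumption}

By the Yamada--Watanabe theorem (\cite[Sections 5.2--5.3]{KS}), the solution is strong and pathwise unique. Hence $X$ and $\beta$ generate the same completed filtration. Let $\PP_i^x$ be the law of $X$, and let $(\cF_t)$ be the right-continuous natural filtration on path space. Put $\rho=\sigma F'$ and define $Q$ by \eqref{Q}. The theorems of Girsanov and It\^o give
\begin{equation}\label{L}
L_t:=\frac{d\PP_1^x}{d\PP_0^x}\Big|_{\cF_t}=\exp\Big(F(X_t)-F(x)-\int_0^tQ(X_s)\,ds\Big).
\end{equation}
The right-hand side defines $L$ for every continuous path.

\smallskip
2. Fix $x\in\cX$. Let $\cP_i$ be the set of laws of continuous $\cX$-valued processes satisfying
\begin{equation}\label{class}
dX_t=\big(\mu_i(X_t)+\sigma(X_t)a_t\big)dt+\sigma(X_t)\,dB_t,\qquad X_0=x,
\end{equation}
on some filtered probability space. Here $a$ is progressively measurable, $\int_0^ta_s^2ds<\infty$ almost surely for all $t$, and $a\le0$ if $i=0$, while $a\ge0$ if $i=1$. The process $a$ may depend on the whole past and on unobserved variables. This is the precise meaning of \eqref{hyp}.

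A test $\delta=(\tau,d)$ consists of a stopping time $\tau$ and an $\cF_\tau$-measurable decision $d\in\{0,1\}$. Both may also depend on an independent random variable. Its risks are
$$R_i(\PP,\delta)=\PP(d\ne i)+c\,\EE\tau,\qquad \bar R(\delta)=\max_{i=0,1}\,\sup_{\PP\in\cP_i}R_i(\PP,\delta).$$
{\bf Minimax problem}: Find a test $\delta^*$ such that $\bar R(\delta^*)=\inf_\delta\bar R(\delta)$.

\smallskip
3. We recall the Bayesian problem for the two simple hypotheses. For prior odds $\varphi>0$, put $\Phi_t=\varphi L_t$. Then $Z=(X,\Phi)$ is a continuous strong Markov process started at $z=(x,\varphi)$ under either hypothesis. Let
\begin{align}
V(z)&=\inf_\delta\big\{R_0(\PP_0^x,\delta)+\varphi R_1(\PP_1^x,\delta)\big\}=\inf_\tau\EE_0^z\Big[c\int_0^\tau(1+\Phi_t)\,dt+1\wedge\Phi_\tau\Big],\label{V}\\
\wt V(z)&=V(z)/\varphi=\inf_\tau\EE_1^z\Big[c\int_0^\tau(1+\Phi_t^{-1})\,dt+1\wedge\Phi_\tau^{-1}\Big].\label{Vt}
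\end{align}
As functions of $\varphi$, $V$ is increasing and concave, and $\wt V$ is decreasing.

We use the following standard facts (\cite[Chapter 3]{Sh}, \cite[Section 2.2]{PS}). The function $V$ is upper semicontinuous, being an infimum of continuous functions over bounded stopping times of $\beta$. The set $D=\{V=1\wedge\varphi\}$ is closed, and its entry time $\tau_D$ is optimal and has finite mean under both hypotheses. (It is the increasing limit of the optimal finite-horizon times.) For every finite stopping time $S$,
\begin{equation}\label{dpp}
\wt V(z)\le\EE_1^z\Big[c\int_0^S(1+\Phi_t^{-1})\,dt+\wt V(Z_S)\Big],\quad\text{with equality if }S\le\tau_D,
\end{equation}
and likewise for $V$ under $\PP_0$. These relations persist in any larger filtration for which $\beta$ is a Brownian motion, so such an enlargement does not lower $V$.

\smallskip
4. Split $D$ into $D_1=\{V=1\}$ and $D_0=\{\wt V=1,\ \varphi<1\}$. The Bayes test $\delta_\varphi$ stops at $\tau_D$ and decides $d=i$ if $Z_{\tau_D}\in D_i$. Its \emph{conditional risks} are the Borel functions
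$$W_i(x,\varphi)=R_i(\PP_i^x,\delta_\varphi),\qquad i=0,1.$$
Using $\delta_\varphi$ when the prior odds are $\psi$ gives
\begin{equation}\label{super}
V(x,\psi)\le W_0(x,\varphi)+\psi W_1(x,\varphi),\quad\text{with equality if }\psi=\varphi.
\end{equation}
It follows that $W_1$ is decreasing and $W_0$ is increasing in $\varphi$. Since $V\le1\wedge\varphi$, it also follows that
\begin{equation}\label{one}
0\le W_i\le1.
\end{equation}
Thus, under either hypothesis, continuing the Bayes test never costs more than an immediate error. The strong Markov property gives
\begin{equation}\label{Wmart}
W_i(z)=\EE_i^z\big[cS+W_i(Z_S)\big]\quad\text{for stopping times }S\le\tau_D.
\end{equation}

5. Let $v(z)=\log\varphi-F(x)$. By \eqref{L}, $v(Z_t)=v(z)-\int_0^tQ(X_s)\,ds$ along every path. We order the states by
$$z\preceq z'\quad\Longleftrightarrow\quad x\le x'\ \text{ and }\ v(z)\le v(z').$$
This implies $\varphi\le\varphi'$. An instantaneous upward push of $X$ leaves $v$ unchanged, so it moves $Z$ upward in this order.

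The problem has a symmetry: exchange the hypotheses and replace $(x,\varphi)$ by $(-x,1/\varphi)$. This reverses $\preceq$, exchanges $V$ with $\wt V$ and $W_0$ with $W_1$, and replaces $\rho(x)$ and $Q(x)$ by $\rho(-x)$ and $-Q(-x)$. It changes only the convention that $d=1$ when $\Phi_\tau=1$, and no argument that we transfer by symmetry uses this convention.

\section{Monotonicity of the Bayes test}\label{sec3}

Write $Q^\pm=\max(\pm Q,0)$. Call the model \emph{regular} if $\cX$ is open and $\int_0^\infty\rho^2(X_t)\,dt=\infty$ almost surely under every $\PP_i^x$. This is part of the standing assumption of \cite{EM}.

\begin{assumption}\label{a1}
Either $Q^+$ is decreasing, or the model is regular and $\rho$ is decreasing.
\end{assumption}

\begin{assumption}\label{a2}
Either $Q^-$ is increasing, or the model is regular and $\rho$ is increasing.
\end{assumption}

The symmetry exchanges these two assumptions.

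\begin{theorem}\label{mono}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Then, with respect to $\preceq$:

{\rm(I)} $V$ is increasing and $\wt V$ is decreasing. Hence $D_1$ is an upper set and $D_0$ is a lower set.

{\rm(II)} $W_0$ is increasing and $W_1$ is decreasing.
\end{theorem}

The proof is given in Appendix \ref{app}. It needs neither smooth fit nor any regularity of the stopping boundaries.

\begin{remark}\label{rem:EM}
Both assumptions hold if $Q$ is decreasing. They also hold in the setting of \cite{EM}, with the hypotheses labeled so that $\mu_0<\mu_1$. Indeed, the function $K$ of that paper satisfies $Q=(K+\frac12)\rho^2$. It is assumed there that either $\rho$ is decreasing and $K>-\frac12$, in which case $Q^-=0$, or $\rho$ is increasing and $K<-\frac12$, in which case $Q^+=0$.
\end{remark}

\begin{remark}
Statement (I) is in the spirit of the monotonicity results of \cite{BCS,EP}. The minimax problem needs Statement (II), which concerns the two conditional risks separately. By \eqref{super}, $W_1$ is a supergradient of $V(x,\cdot)$, a fact also used in \cite{FZP}.
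\end{remark}

\section{Minimax sequential testing}\label{sec4}

We now state the main theorem.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and fix $x\in\cX$.

{\rm(I)} For every $\varphi>0$ and $i=0,1$,
$$\sup_{\PP\in\cP_i}R_i(\PP,\delta_\varphi)=R_i(\PP_i^x,\delta_\varphi).$$

{\rm(II)} There are $\varphi_*\in(0,\infty)$ and $p\in[0,1]$ with the following property. Let $\delta^-$ and $\delta^+$ be the pathwise limits of $\delta_\varphi$ as $\varphi\uparrow\varphi_*$ and $\varphi\downarrow\varphi_*$. Let $\delta^*$ choose $\delta^-$ with probability $p$, and $\delta^+$ otherwise, at time zero. Then
\begin{equation}\label{value}
\bar R(\delta^*)=\inf_\delta\bar R(\delta)=\frac{V(x,\varphi_*)}{1+\varphi_*}=\max_{\varphi>0}\frac{V(x,\varphi)}{1+\varphi}.
\end{equation}
In particular, the prior on the two laws $\PP_0^x,\PP_1^x$ with odds $\varphi_*$ is least favorable among all priors on $\cP_0\cup\cP_1$, and $\delta^*$ is a Bayes test for it.

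{\rm(III)} If $W_0(x,\varphi)=W_1(x,\varphi)$, then the non-randomized test $\delta_\varphi$ is minimax.
\end{theorem}

The next lemma converts Theorem \ref{mono} into a statement about drifts. It replaces a computation with It\^o's formula, which is not available because we do not know that $W_1$ is even continuous.

\begin{lemma}\label{sign}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Let $\delta_\varphi=(\tau,d)$, and let $M$ be the continuous version of $\EE_1^z[c\tau+1_{\{d=0\}}\,|\,\cF_t]$. Then, under $\PP_1^x$,
$$M_t=W_1(z)+\int_0^t\zeta_s\,d\beta_s\qquad\text{with }\zeta\le0.$$
\end{lemma}

\begin{proof}
By the Markov property, for each $t$,
\begin{equation}\label{M}
M_t=c(t\wedge\tau)+W_1(Z_{t\wedge\tau})\quad\text{almost surely}.
\end{equation}
So $M$ is bounded on bounded time intervals. It therefore has an integral representation with $\EE_1\int_0^t\zeta_s^2ds<\infty$ for all $t$, and $\zeta=0$ after $\tau$. Let $\Delta$ denote the increment over $[t,t+h]$. Apply Lebesgue's differentiation theorem to the $L^2$-valued function $t\mapsto\zeta_t$. For almost every $t$, as $h\downarrow0$,
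\begin{equation}\label{local}
\Delta M=\zeta_t\,\Delta\beta+o(\sqrt h),\qquad\Delta X=\sigma(X_t)\,\Delta\beta+o(\sqrt h)\qquad\text{in probability}.
\end{equation}
It suffices to show that $E=\{t<\tau,\ \zeta_t>0\}$ is a null set for almost every $t$.

Suppose first that $\rho$ is not constant. Then $Q^+$ is decreasing or $Q^-$ is increasing. In either case there is $x_*\in[-\infty,\infty]$ such that $Q\ge0$ to the left of $x_*$ and $Q\le0$ to its right. For almost every $t$, the point $X_t$ is almost surely neither $x_*$ nor an end point of $\cX$. Fix such a $t$ for which \eqref{local} holds. Put $E_-=E\cap\{X_t<x_*\}$, $E_+=E\cap\{X_t>x_*\}$ and $q=\PP_1(\beta_1>1)>0$.

The event $E_-\cap\{\Delta\beta<-\sqrt h\}$ has probability $q\PP_1(E_-)$. On this event, outside a set whose probability tends to zero with $h$, we have
$$\tau>t+h,\qquad X<x_*\text{ on }[t,t+h],\qquad\Delta X<0,\qquad\Delta M<0.$$
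The second and third properties give $Z_{t+h}\preceq Z_t$. By \eqref{M} and Theorem \ref{mono}(II), this forces $\Delta M\ge ch$, which contradicts the fourth. Hence $\PP_1(E_-)=0$.

Similarly, on $E_+\cap\{\Delta\beta>\sqrt h\}$, outside a set of vanishing probability, we have $\tau>t+h$, $Z_t\preceq Z_{t+h}$ and $\Delta M>ch$. Theorem \ref{mono}(II) gives $\Delta M\le ch$ there. Hence $\PP_1(E_+)=0$.

If $\rho$ is constant, then $\Phi$ is a geometric Brownian motion and $W_1$ is a decreasing function of $\varphi$ alone. Since $\Delta\beta>0$ implies $\Delta\Phi>0$, the argument for $E_+$ applies to all of $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(I) By symmetry, take $i=1$. Let $X$ satisfy \eqref{class} with $a\ge0$ under $\PP$, and put $\beta_t=B_t+\int_0^ta_sds$. Let $T_k=k\wedge\inf\{t:\int_0^ta_s^2ds\ge k\}$. By Girsanov's theorem, $B+\int_0^{\cdot\wedge T_k}a_sds$ is a Brownian motion under a measure equivalent to $\PP$. Up to time $T_k$, the process $X$ is the strong solution of \eqref{sde}, with $i=1$, driven by this Brownian motion. Since $T_k\uparrow\infty$, the following properties of $M$ carry over from $\PP_1^x$ to $\PP$, for all $t$:
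$$M_t=W_1(z)+\int_0^t\zeta_s\,dB_s+\int_0^t\zeta_sa_s\,ds,\qquad\zeta\le0,\qquad M_t\ge c(t\wedge\tau)+1_{\{\tau\le t,\,d=0\}}.$$
Thus $M$ is a non-negative local supermartingale under $\PP$, and so it is a supermartingale. Therefore
$$c\,\EE(t\wedge\tau)+\PP(\tau\le t,\ d=0)\le W_1(z).$$
Letting $t\to\infty$ gives $R_1(\PP,\delta_\varphi)\le W_1(z)$. Equality holds for $\PP=\PP_1^x\in\cP_1$.

\smallskip
(II) We suppress $x$. By \eqref{V}, every test $\delta$ satisfies
\begin{equation}\label{lower}
\bar R(\delta)\ge V(\varphi)/(1+\varphi)\qquad\text{for all }\varphi>0.
\end{equation}
The function $W_1-W_0$ is decreasing. By \eqref{super}, $W_0(\varphi)\le\varphi$ and $W_1(\varphi)\le1/\varphi$. Also, $W_i$ vanishes only on $D_i$, so $W_1>0$ on $(0,1)$ and $W_0>0$ on $(1,\infty)$. By monotonicity, $W_1-W_0$ is positive near $0$ and negative near $\infty$. Choose $\varphi_*$ at which it changes sign, and put $w_i^\pm=W_i(\varphi_*\pm)$. By \eqref{super} and the continuity of the concave function $V$,
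\begin{equation}\label{w}
w_1^--w_0^-\ge0\ge w_1^+-w_0^+,\qquad w_0^\pm+\varphi_*w_1^\pm=V(\varphi_*).
\end{equation}

Let $\tau_0(\varphi)$ and $\tau_1(\varphi)$ be the entry times of $(X,\varphi L)$ into the closed sets $\{\wt V=1\}$ and $\{V=1\}$. Then $\delta_\varphi=(\tau_0\wedge\tau_1,1_{\{\tau_1\le\tau_0\}})$. Along every path, $\tau_0$ is increasing and $\tau_1$ is decreasing in $\varphi$. Hence both the stopping time and the decision have one-sided limits at $\varphi_*$. These limits $\delta^\pm$ are tests because the filtration is right-continuous. By Fatou's lemma and (I),
$$R_i(\PP,\delta^\pm)\le w_i^\pm\qquad\text{for all }\PP\in\cP_i.$$
By \eqref{w}, we can choose $p$ so that $pw_i^-+(1-p)w_i^+$ is the same for $i=0$ and $i=1$. The common value is then $V(\varphi_*)/(1+\varphi_*)$, and it bounds $\bar R(\delta^*)$. Together with \eqref{lower}, this proves \eqref{value}. No prior can have Bayes risk above $\bar R(\delta^*)$, which gives the last assertion.

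\smallskip
(III) By (I) and \eqref{super}, $\bar R(\delta_\varphi)=V(\varphi)/(1+\varphi)$. Now apply \eqref{lower}.
\end{proof}

\begin{remark}
The first-order condition defining the set $\Psi_0$ in \cite[Theorem 4.1]{EM} is the equation $W_0=W_1$. By Remark \ref{rem:EM} and Statement (III), the test constructed there is minimax for the full classes $\cP_0$ and $\cP_1$, with no further assumption and no randomization.
\end{remark}

\subsection{Examples}

{\bf Example 1}. Let $X$ be a Bessel process of dimension $\alpha$ started at $x>0$, and let $2\le\alpha_0<\alpha_1$. With $\mu_i(x)=(\alpha_i-1)/(2x)$ we find
$$Q(x)=\frac{(\alpha_1-\alpha_0)(\alpha_0+\alpha_1-4)}{8x^2},$$
which is decreasing. So the minimax test of $\alpha_0$ against $\alpha_1$ given by Theorem \ref{main} is minimax for $2\le\alpha\le\alpha_0$ against $\alpha\ge\alpha_1$.

\medskip\noindent
{\bf Example 2}. Let $dY_t=\theta Y_t\,dt+dB_t$ with $Y_0=y$, and let $\theta_0<\theta_1$. Write $\cR(c)$ for the minimax risk of testing $\theta\le\theta_0$ against $\theta\ge\theta_1$. Write $\cR_{\rm s}(c)$ for the minimax risk of testing $\theta_0$ against $\theta_1$. The choice $\theta_0<0=\theta_1$ is the sequential unit root problem.

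\begin{theorem}\label{ou}
{\rm(I)} If $\theta_0+\theta_1\le0$, then $\cR(c)=\cR_{\rm s}(c)$ for all $c>0$, and the test of Theorem \ref{main} based on $X=Y^2$ is minimax.

{\rm(II)} If $\theta_0+\theta_1>0$, then $\liminf_{c\downarrow0}\cR(c)/\cR_{\rm s}(c)>1$.
\end{theorem}

\begin{proof}
Put $\lambda=\theta_1-\theta_0$. The process $X=Y^2$ is a diffusion on $[0,\infty)$ with drift $1+2\theta x$ and $\sigma(x)=2\sqrt x$. Hence
$$F(x)=\tfrac12\lambda x,\qquad\rho^2(x)=\lambda^2x,\qquad Q(x)=\tfrac12\lambda\big(1+(\theta_0+\theta_1)x\big).$$

(I) Here $Q$ is decreasing, and \eqref{class} holds with $a=(\theta-\theta_i)\sqrt X$. The likelihood ratio for $Y$ is also $L$, and $X$ is driven by a Brownian motion of the filtration of $Y$. So \eqref{lower} holds for all tests based on $Y$, and Theorem \ref{main} applies.

(II) Here $\theta_1>|\theta_0|$, so $4\theta_1\theta_0^-<\lambda^2$. Choose $\kappa>\theta_1$ and $b>0$ with $\kappa(2\theta_0^-+3/b)\le\lambda^2/2$. Let $g(x)=\kappa b(1-e^{-x/b})$, and let $\mathbb L_\theta$ be the generator of $X$. For $\theta\ge\theta_0$,
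$$\mathbb L_\theta g(x)=\kappa e^{-x/b}(1+2\theta x-2x/b)\ge\kappa-\kappa(2\theta_0^-+3/b)x\ge\kappa-\tfrac12\rho^2(x).$$
Consider Wald's test, which stops when $L$ leaves $(c,1/c)$. Its error probabilities under $\theta_0$ and $\theta_1$ are at most $c$. Optional sampling for $\log L$ gives $\EE_i\int_0^{\tau}\frac12\rho^2(X_s)\,ds\le\log(1/c)$. Since $0\le g\le\kappa b$, It\^o's formula yields $\kappa\EE_i\tau\le\log(1/c)+\kappa b$. Therefore
$$\cR_{\rm s}(c)\le(1+o(1))\,c\log(1/c)/\kappa.$$

On the other hand, $-\theta_1$ belongs to the null hypothesis, and on the observations up to time $T$,
$$d\PP_{-\theta_1}/d\PP_{\theta_1}=e^{-\theta_1(Y_T^2-y^2-T)}\le e^{\theta_1(y^2+T)}.$$
Take $\varepsilon\in(0,1)$ and $T=(1-\varepsilon)\log(1/c)/\theta_1$. Consider any test whose risks at $\pm\theta_1$ are at most $u=c\log(1/c)/\theta_1$. Then
$$\PP_{-\theta_1}(\tau\le T)\le\PP_{-\theta_1}(d=1)+e^{\theta_1(y^2+T)}\PP_{\theta_1}(d=0)\le u+e^{\theta_1y^2}c^{\varepsilon-1}u\longrightarrow0.$$
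So its risk at $-\theta_1$ is at least $(1-o(1))cT$. As $\varepsilon$ is arbitrary, $\cR(c)\ge(1-o(1))u$. The lower limit of the ratio is thus at least $\kappa/\theta_1>1$.
\end{proof}

\section{The case of constant $Q$: testing a Gaussian mean}\label{sec5}

Let $Y_t=mt+B_t$, where $B$ is a standard Brownian motion in $\dbR^n$ and $m\in\dbR^n$ is unknown. For $0\le r_0<r_1$, consider
\begin{equation}\label{chi}
H_0:\ |m|\le r_0\qquad\text{and}\qquad H_1:\ |m|\ge r_1.
\end{equation}
We allow either continuous observation, or observation and stopping at times $0,1,2,\dots$ only. The latter is the classical model of independent $N(m,I_n)$ observations. For $n=1$, \eqref{chi} is Wald's two-sided problem. Define
$$h(s)=\sum_{j\ge0}\frac{s^j}{4^j\,j!\,(n/2)_j},\qquad L_t=\frac{h(r_1^2|Y_t|^2)}{h(r_0^2|Y_t|^2)}\,e^{-(r_1^2-r_0^2)t/2},$$
where $(\cdot)_j$ is the rising factorial. The average of $e^{m\cdot y}$ over the sphere $|m|=r$ is $h(r^2|y|^2)$. Let $\PP_r$ be the law of $Y$ when $m$ is uniform on this sphere, so that $L$ is the likelihood ratio of $\PP_{r_1}$ to $\PP_{r_0}$. Let $V(\varphi)$ and $\delta_\varphi$ be the value \eqref{V} and the Bayes test for these two laws. In discrete time, the integral in \eqref{V} is a sum over $0\le t<\tau$.

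\begin{theorem}\label{gauss}
For every $n\ge1$ and $c>0$, in continuous or in discrete time, the minimax risk for \eqref{chi} over all randomized tests based on $Y$ is $\max_{\varphi>0}V(\varphi)/(1+\varphi)$. It is attained by the test $\delta^*$ built from $(\delta_\varphi)$ as in Theorem \ref{main}{\rm(II)}. The mixture of the uniform distributions on the spheres $|m|=r_0$ and $|m|=r_1$, with odds $\varphi_*$, is least favorable.

Each $\delta_\varphi$ accepts $H_0$ when $|Y_t|$ enters a lower interval that grows with $t$, and accepts $H_1$ when $|Y_t|$ enters an upper interval that shrinks with $t$.
\end{theorem}

\begin{proof}
(1) {\it Reduction to one dimension.} This step is classical (cf.\ \cite{Kiefer,RP}). Put $k(s)=sh'(s)/h(s)$. It is the mean of an integer-valued variable $J$ whose weights are proportional to the terms of $h(s)$, so it is strictly increasing. By Girsanov's theorem, $Y$ has the bounded drift $\nabla_y\log h(r^2|y|^2)$ under $\PP_r$. Therefore $X=|Y|^2$ satisfies
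\begin{equation}\label{radial}
dX_t=\big(n+4k(r^2X_t)\big)dt+2\sqrt{X_t}\,d\beta_t,
\end{equation}
where $\beta$ is a Brownian motion of the filtration of $Y$. By rotation invariance, $X$ has this same law under every fixed $m$ with $|m|=r$.

Assumption \ref{a0} holds on $\cX=[0,\infty)$, with $F(x)=\log\big(h(r_1^2x)/h(r_0^2x)\big)$. The identity $4sh''+2nh'=h$ gives $Q\equiv(r_1^2-r_0^2)/2$. As in Example 2, observing $Y$ rather than $X$ does not lower $V$. The risks under $\PP_{r_i}$ are averages of risks over $H_i$, so \eqref{lower} holds for all tests based on $Y$, in either time setting.

\smallskip
(2) {\it Continuous time.} The drift in \eqref{radial} is increasing in $r$, and $k(r^2x)/\sqrt x$ is locally bounded. So the law of $X$ lies in $\cP_0$ if $|m|\le r_0$, and in $\cP_1$ if $|m|\ge r_1$. Theorem \ref{main} now applies. Since $v(Z_t)=\log\varphi-Qt$ decreases deterministically, the shape of $\delta_\varphi$ follows from Theorem \ref{mono}(I).

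\smallskip
(3) {\it Discrete time.} Let $\mathsf T_r$ be the one-step transition operator of $Z$ when $X$ follows \eqref{radial}. In one step, $v$ decreases by $Q$. Solutions of \eqref{radial} driven by the same $\beta$ are increasing in the initial point and in $r$, by the comparison theorem (\cite[Proposition 5.2.18]{KS}). Hence $\mathsf T_r$ preserves $\preceq$-monotone functions, and $\mathsf T_rf$ is decreasing in $r$ when $f$ is $\preceq$-decreasing. The functions $V$ and $\wt V$ are the limits of the iterations
$$f\mapsto\min\{1\wedge\varphi,\ c(1+\varphi)+\mathsf T_{r_0}f\},\qquad f\mapsto\min\{1\wedge\varphi^{-1},\ c(1+\varphi^{-1})+\mathsf T_{r_1}f\},$$
started from $1\wedge\varphi$ and $1\wedge\varphi^{-1}$. This proves Theorem \ref{mono}(I) in discrete time.

Next, run two chains from $z\preceq z'$ with the same $\beta$ and with $r=r_1$, until the first time $S$ that either enters $D$. They remain ordered. The four cases in Step (4) of the Appendix give $W_1(Z'_S)\le W_1(Z_S)$, so $W_1(z')\le W_1(z)$ by \eqref{Wmart}. For $r\ge r_1$ we then have, outside $D$,
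$$W_1=c+\mathsf T_{r_1}W_1\ge c+\mathsf T_rW_1.$$
Thus $c(t\wedge\tau_D)+W_1(Z_{t\wedge\tau_D})$ is a non-negative supermartingale when $|m|=r$, and the risk of $\delta_\varphi$ is at most $W_1(z)$. The argument for $W_0$ and $r\le r_0$ is symmetric. This proves Theorem \ref{main}(I) for \eqref{chi}, and the proof of Theorem \ref{main}(II) applies unchanged.
\end{proof}

\subsection{The sequential detection boundary}

Take $r_0=0$, $r_1=r$ and continuous observation. Tossing a fair coin at time zero has risk $\frac12$, and we ask when a test can do better. For fixed sample sizes the relevant time scale is known to be $\sqrt n/r^2$ (\cite{IS}). We find the exact asymptotic constant for sequential tests.

Let $\nu\approx1.307$ be the smallest positive zero of $u\mapsto{}_1F_1(-\frac12;\frac12;u^2/2)$. Davis (\cite{Davis}) proved that
\begin{equation}\label{davis}
\EE|\beta_\eta|\le\nu\,\EE\sqrt\eta
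\end{equation}
for a Brownian motion $\beta$ and its stopping times $\eta$, and that $\nu$ is the best constant. By time change, $\EE|N_T|\le\nu\,\EE\langle N\rangle_T^{1/2}$ for continuous martingales $N$ with $N_0=0$ and bounded stopping times $T$.

\begin{theorem}\label{boundary}
There is a constant $\gamma_n$ such that the minimax risk for testing $m=0$ against $|m|\ge r$ in continuous time is less than $\frac12$ if and only if $c<\gamma_nr^2$. Moreover,
$$\lim_{n\to\infty}\sqrt{32n}\,\gamma_n=\nu.$$
\end{theorem}

\begin{proof}
By Brownian scaling, take $r=1$. Work under $\frac12(\PP_0+\PP_1)$, and let $\Pi=L/(1+L)$ be the posterior probability of $H_1$. For $\varphi\ne1$ we have $V(\varphi)/(1+\varphi)<\frac12$. By Theorem \ref{gauss}, the minimax risk is therefore less than $\frac12$ if and only if
$$\tfrac12V(1)=\tfrac12-\sup_\tau\EE\big[|\Pi_\tau-\tfrac12|-c\tau\big]<\tfrac12.$$
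This is equivalent to $c<\gamma_n:=\sup\{\EE|\Pi_\tau-\frac12|/\EE\tau:0<\EE\tau<\infty\}$.

The process $\Pi$ is a martingale with $d\langle\Pi\rangle_t=\Pi_t^2(1-\Pi_t)^2\rho^2(X_t)\,dt$, where $\rho(x)=2\sqrt x\,h'(x)/h(x)$. With $J$ as above, $h'(s)/h(s)$ is the mean of $1/(2n+4J)$. So $h'/h\le1/(2n)$, and $J$ has mean at most $s/(2n)$. Jensen's inequality then gives
\begin{equation}\label{rho}
\frac{\sqrt x}{n+x/n}\le\rho(x)\le\frac{\sqrt x}{n}.
\end{equation}

(1) {\it Upper bound.} Let $T=\tau\wedge n^{3/4}$ and $I=(\int_0^T|B_t|^2dt)^{1/2}$. Let $N_t=|B_t|^2-nt$ and $N^*=\sup_{t\le T}|N_t|$. Then
$$I^2\le\tfrac12nT^2+TN^*\le\big(T\sqrt{n/2}+N^*/\sqrt{2n}\big)^2.$$
Since $\langle N\rangle_T=4I^2$, the Burkholder--Davis--Gundy inequality gives $\EE N^*\le C\,\EE I$ with $C$ universal. Hence $\EE I\le(1+o(1))\sqrt{n/2}\,\EE T$, uniformly in $\tau$. Now use \eqref{davis}, \eqref{rho}, the bound $|Y_t|\le|B_t|+t$, and $T^{3/2}\le n^{3/8}T$:
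\begin{align*}
\EE|\Pi_\tau-\tfrac12|&\le\nu\,\EE\langle\Pi\rangle_T^{1/2}+\PP(\tau>n^{3/4})\\
&\le\frac{\nu}{4n}\big(\EE I+n^{3/8}\EE T\big)+n^{-3/4}\EE\tau\le\frac{\nu+o(1)}{\sqrt{32n}}\,\EE\tau.
\end{align*}

(2) {\it Lower bound.} As $n\to\infty$, the following limits hold in probability, uniformly on bounded time intervals. First, $X_t/n\to t$. By \eqref{rho}, $n\rho^2(X_t)\to t$. Therefore $\Pi_t\to\frac12$ and
$$\Gamma_t^n:=32n\langle\Pi\rangle_t\longrightarrow t^2.$$
Write $\sqrt{32n}\,(\Pi_t-\frac12)=\beta^n(\Gamma^n_t)$ with $\beta^n$ a Brownian motion. Let $\eta$ be a bounded, non-zero stopping time of Brownian motion, and let $\eta_n$ be this stopping rule applied to $\beta^n$. Choose $t_0$ with $t_0^2>\sup\eta$. Then $\tau_n=t_0\wedge\inf\{t:\Gamma_t^n\ge\eta_n\}$ is a stopping time of $X$. We have $\PP(\tau_n<t_0)\to1$ and $\tau_n-\sqrt{\eta_n}\to0$ in probability. Hence $\EE\tau_n\to\EE\sqrt\eta$, and
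$$\sqrt{32n}\,\EE|\Pi_{\tau_n}-\tfrac12|\ge\EE\big[|\beta^n(\eta_n)|\,;\,\tau_n<t_0\big]\longrightarrow\EE|\beta_\eta|.$$
By truncation, the best constant in \eqref{davis} is approached by bounded $\eta$. Thus $\liminf_n\sqrt{32n}\,\gamma_n\ge\nu$.
\end{proof}

\appendix
\section{Appendix: Proof of Theorem \ref{mono}}\label{app}

The proof has four steps. The first handles the conditions on $\rho$, and the second handles the conditions on $Q$.

\smallskip
(1) {\it Time change.} The following lemma and its proof are known; see \cite{EP} and \cite[Lemma A.2]{EM}.

\begin{lemma}\label{time}
Suppose that the model is regular. If $\rho$ is decreasing, then $V(\cdot,\varphi)$ is increasing. If $\rho$ is increasing, then $V(\cdot,\varphi)$ is decreasing.
\end{lemma}

\begin{proof}
Under $\PP_0^x$, use $\int_0^t\rho^2(X_s)\,ds$ as a new clock. The time-changed processes satisfy
$$d\widehat X_s=(\mu_0/\rho^2)(\widehat X_s)\,ds+(\sigma/\rho)(\widehat X_s)\,d\widehat\beta_s,\qquad\widehat\Phi_s=\varphi e^{\widehat\beta_s-s/2},$$
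for a Brownian motion $\widehat\beta$ that generates the filtration of $\widehat X$. Therefore
$$V(x,\varphi)=\inf_S\EE\Big[c\int_0^S\rho^{-2}(\widehat X_s)(1+\widehat\Phi_s)\,ds+1\wedge\widehat\Phi_S\Big],$$
where $S$ ranges over the finite stopping times of $\widehat\beta$. The coefficients are locally Lipschitz, so $\widehat X$ is pathwise increasing in $x$. As $\widehat\Phi$ does not depend on $x$, the lemma follows.
\end{proof}

(2) {\it A coupling with two clocks.} Suppose that $Q^-$ is increasing, and let $z\preceq z'$. Let $Z=(X,\Phi)$ and $\Xi$ be independent copies of the state process under $\PP_1$, started at $z$ and $z'$. We freeze the upper copy whenever $Q(X)\ge0$. More precisely, put
$$A_t=\int_0^t1_{\{Q(X_s)<0\}}\,ds,\qquad Z'_t=(X'_t,\Phi'_t)=\Xi_{A_t},\qquad\eta=\inf\{t:X_t=X'_t\}.$$

\begin{lemma}\label{couple}
For all finite $t\le\eta$, we have $Z_t\preceq Z'_t$ and $A_t\le t$.
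\end{lemma}

\begin{proof}
The bound on $A$ is clear. By continuity, $X_t\le X_t'$ for $t\le\eta$. Moreover,
$$v(Z'_t)-v(Z_t)=v(z')-v(z)+\int_0^t\Big(Q(X_s)-Q(X'_s)1_{\{Q(X_s)<0\}}\Big)ds.$$
If $Q(X_s)\ge0$, the integrand equals $Q(X_s)\ge0$. If $Q(X_s)<0$, then $Q(X'_s)\le Q(X_s)$ because $Q^-$ is increasing. So the integrand is always non-negative.
\end{proof}

Let $S$ be the entry time of $(Z,Z')$ into a closed set, and suppose that $S\le\tau_D(Z)$. Given the path of $\Xi$, the time $S$ is a stopping time of $Z$. Given the path of $Z$, the time $A_S$ is a bounded stopping time of $\Xi$, because the event $\{S\le t\}$ depends on $\Xi$ only through $[0,A_t]$. By independence, \eqref{dpp} and \eqref{Wmart} may therefore be applied to each copy on its own clock.

\smallskip
(3) {\it Proof of Statement} (I). We show that Assumption \ref{a2} makes $\wt V$ decreasing. The claim for $V$ follows from Assumption \ref{a1} by symmetry. Let $z\preceq z'$.

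If the model is regular and $\rho$ is increasing, then Lemma \ref{time} gives
$$\wt V(x',\varphi')\le\wt V(x',\varphi)\le\wt V(x,\varphi).$$

If $Q^-$ is increasing, use the coupling with $S=\eta\wedge\tau_D(Z)$. We claim that $\wt V(Z'_S)\le\wt V(Z_S)$. If $S=\eta$, the two states have the same first coordinate and $\Phi_S\le\Phi'_S$, so the claim holds. Otherwise $Z_S\in D$, and
$$\wt V(Z_S)=1\wedge\Phi_S^{-1}\ge1\wedge(\Phi'_S)^{-1}\ge\wt V(Z'_S).$$
Now apply the inequality in \eqref{dpp} to $\Xi$ and the equality to $Z$:
\begin{align*}
\wt V(z')&\le\EE\Big[c\int_0^S\big(1+(\Phi'_t)^{-1}\big)\,dA_t+\wt V(Z'_S)\Big]\\
&\le\EE\Big[c\int_0^S(1+\Phi_t^{-1})\,dt+\wt V(Z_S)\Big]=\wt V(z).
\end{align*}
Finally, $V\le1$ and $\wt V\le1$. Hence $D_1=\{V=1\}$ is an upper set and $D_0=\{\wt V=1,\ \varphi<1\}$ is a lower set.

\smallskip
(4) {\it Proof of Statement} (II). If $\rho$ is constant, then $W_0$ and $W_1$ depend on $\varphi$ alone, and the statement follows from \eqref{super}. Otherwise at least one of the two conditions on $Q$ holds. By symmetry, we may suppose that $Q^-$ is increasing.

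Let $z\preceq z'$, and let $S$ be the minimum of $\eta$ and the first time that $Z$ or $Z'$ enters $D$. Then $S\le\tau_D(Z)$ and, since $A$ is continuous, $A_S\le\tau_D(\Xi)$. We claim that $W_1(Z'_S)\le W_1(Z_S)$. If $S=\eta$, this holds because $W_1$ is decreasing in $\varphi$. Otherwise one of four cases occurs.
\begin{itemize}
\item If $Z_S\in D_0$, then $W_1(Z_S)=1$, and the claim follows from \eqref{one}.
\item If $Z'_S\in D_1$, then $W_1(Z'_S)=0$.
\item If $Z'_S\in D_0$, then $Z_S\in D_0$ by Statement (I), and the first case applies.
\item If $Z_S\in D_1$, then $Z'_S\in D_1$ by Statement (I), and the second case applies.
\end{itemize}
By \eqref{Wmart} and Lemma \ref{couple},
$$W_1(z')=\EE\big[cA_S+W_1(Z'_S)\big]\le\EE\big[cS+W_1(Z_S)\big]=W_1(z).$$

It remains to treat $W_0$. If $Q^+$ is decreasing, the symmetric argument applies. If not, then by Assumption \ref{a1} the model is regular and $\rho$ is decreasing. Lemma \ref{time} and \eqref{super} give
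$$W_0(z)+\varphi W_1(z)=V(x,\varphi)\le V(x',\varphi)\le W_0(z')+\varphi W_1(z').$$
Consequently,
$$W_0(z')-W_0(z)\ge\varphi\big(W_1(z)-W_1(z')\big)\ge0,$$
and Theorem \ref{mono} is proved. \hfill$\Box$

\end{document}
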